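\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand\Re{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sums of polynomials with prescribed root distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p_n$ and $q_n$ be monic polynomials of degree $n$ whose roots stay in a bounded set and have limiting distributions $\mu$ and $\nu$. We determine all possible limiting distributions $\rho$ for the zeros of $p_n+q_n$. They are exactly the probability measures with a finite logarithmic moment such that, at every point of the plane, the maximum of the logarithmic potentials of $\mu$, $\nu$ and $\rho$ is attained at least twice. The limit found by O'Rourke and Reddy for independent random roots is the solution with the largest potential. For any fixed number of summands, we characterize the possible limits by the existence of a family of subharmonic functions satisfying the ultrametric inequality, and we show that for three summands no local condition on the potentials suffices. These results solve an analogue, for zeros of polynomials, of the asymptotic Horn problem for sums of Hermitian matrices.
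\end{abstract}

\maketitle

\section{Introduction}

Because of cancellation, the zeros of a sum of polynomials can be very sensitive to the roots of the summands. We study how much can still be said when the degree is large and only the distributions of those roots are known.

\begin{question}\label{q:main}
Suppose the roots of two monic polynomials $p$ and $q$, of the same large degree, are distributed approximately according to $\mu$ and $\nu$. Which distributions can the zeros of $p+q$ have?
\end{question}

The classical theory provides regions which contain the zeros of the sum; see \cite{Marden,Walsh}. O'Rourke and Reddy \cite{OR} computed the limiting distribution when the roots are sampled independently from $\mu$ and $\nu$. Kraus, Michelen and O'Rourke \cite{KMO} removed their assumptions on the supports and allowed different degrees. An example in \cite{OR} shows that deterministic polynomials can have other limits. In this paper we find all the limits, for summands whose roots remain bounded.

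\subsection{Main results}

We write $\PP(\C)$ for the compactly supported probability measures on $\C$, and $\PP_{\log}(\C)$ for the probability measures $\rho$ with $\int\log^+|w|\,d\rho(w)<\infty$. The logarithmic potential of $\rho\in\PP_{\log}(\C)$ is
\[ U_\rho(z):=\int_\C\log|z-w|\,d\rho(w). \]
If $p$ has degree $n$ and zeros $z_1,\dots,z_n$, we put $\ZZ(p):=\frac1n\sum_{i=1}^n\delta_{z_i}$.

\begin{definition}\label{def:H}
Let $\mu_1,\dots,\mu_m\in\PP(\C)$. A probability measure $\rho$ on $\C$ belongs to $\HH(\mu_1,\dots,\mu_m)$ if there are monic polynomials $p_{n,1},\dots,p_{n,m}$ of degree $n$, with all their roots in a bounded set independent of $n$, such that
\[ \ZZ(p_{n,k})\longrightarrow\mu_k\quad(1\le k\le m),\qquad \ZZ(p_{n,1}+\dots+p_{n,m})\longrightarrow\rho \]
weakly as $n\to\infty$.
\end{definition}

The roots of $p_{n,k}$ are not required to lie in the support of $\mu_k$. Our first result answers Question \ref{q:main}.

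\begin{theorem}\label{thm:two}
Let $\mu,\nu\in\PP(\C)$. A probability measure $\rho$ belongs to $\HH(\mu,\nu)$ if and only if $\rho\in\PP_{\log}(\C)$ and, for every $z\in\C$,
\begin{equation}\label{eq:twice}
\text{the maximum of } U_\mu(z),\ U_\nu(z),\ U_\rho(z) \text{ is attained at least twice.}
\end{equation}
\end{theorem}

No regularity is assumed of the measures or their potentials. The necessity of \eqref{eq:twice} comes from the triangle inequality. The content of the theorem is that there is no other obstruction.

\begin{remark}
Condition \eqref{eq:twice} says that $U_\rho\le\max\{U_\mu,U_\nu\}$, with equality wherever $U_\mu\ne U_\nu$. Hence $\HH(\mu,\nu)$ is convex, and the measure $\frac1{2\pi}\Delta\max\{U_\mu,U_\nu\}$ of \cite{OR} is its element with the largest potential. This is the only element when $\{U_\mu=U_\nu\}$ has area zero. At the other extreme,
\[ \HH(\mu,\mu)=\{\rho\in\PP_{\log}(\C):U_\rho\le U_\mu\}. \]
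\end{remark}

\begin{example}
Disjoint supports do not force uniqueness. Let $\sigma_t$ be the uniform distribution on $\{|z|=t\}$, and take $\mu=\frac12(\sigma_1+\sigma_4)$ and $\nu=\sigma_2$. Then $U_\mu>U_\nu$ for $1<|z|<4$, and $U_\mu=U_\nu$ elsewhere. Independent roots give the limit $\mu$, but $\HH(\mu,\nu)$ contains $\frac12(\tau+\sigma_4)$ for every rotation invariant probability measure $\tau$ on the closed unit disk.
\end{example}

\begin{example}\label{ex:wada}
Let $\Omega_1,\Omega_2,\Omega_3$ be disjoint, bounded, simply connected domains. They may even have the same boundary. Let $\omega_k$ be the harmonic measure of $\Omega_k$ at a point $a_k\in\Omega_k$. Choose $\sigma\in\PP(\C)$ and $t>0$ with $\sigma\ge t\omega_k$ for each $k$, and put $\mu_k:=\sigma-t\omega_k+t\delta_{a_k}$. Then $U_\sigma-U_{\mu_k}$ is $t$ times the Green function of $\Omega_k$ with pole $a_k$, extended by zero. Theorem \ref{thm:two} gives $\mu_3\in\HH(\mu_1,\mu_2)$. Here each of $p_n$, $q_n$ and $p_n+q_n$ is exponentially smaller than the other two on most of the corresponding domain.
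\end{example}

With more than two summands, one has to keep track of cancellation in all linear combinations. We allow the constant $-\infty$ as a subharmonic function. Let $e_1,\dots,e_m$ be the standard basis of $\C^m$, and let $\one:=e_1+\dots+e_m$.

\begin{definition}\label{def:family}
A \emph{weight} is a function $N:\C^m\to[-\infty,\infty)$ such that
\[ N(0)=-\infty,\qquad N(tc)=N(c),\qquad N(c+d)\le\max\{N(c),N(d)\} \]
for all $c,d\in\C^m$ and $t\in\C\setminus\{0\}$. An \emph{ultrametric family} on a domain $D\subset\C$ is a collection $(u_c)_{c\in\C^m}$ of subharmonic functions on $D$ such that $c\mapsto u_c(z)$ is a weight for every $z\in D$. We denote this weight by $u(z)$. An ultrametric family on $\C$ is \emph{monic} if, whenever $c_1+\dots+c_m\ne0$, we have $u_c=U_{\rho_c}$ for some $\rho_c\in\PP_{\log}(\C)$.
\end{definition}

Every weight satisfies
\begin{equation}\label{eq:strict}
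N(c+d)=N(c)\quad\text{whenever } N(d)<N(c).
\end{equation}

\begin{theorem}\label{thm:many}
Let $m\ge2$ be fixed, and let $\mu_1,\dots,\mu_m\in\PP(\C)$. A probability measure $\rho$ belongs to $\HH(\mu_1,\dots,\mu_m)$ if and only if there is a monic ultrametric family with
\[ \rho_{e_k}=\mu_k\quad(1\le k\le m),\qquad \rho_{\one}=\rho. \]
Moreover, given any such family, the polynomials in Definition \ref{def:H} can be chosen so that
\[ \ZZ(c_1p_{n,1}+\dots+c_mp_{n,m})\longrightarrow\rho_c \]
weakly for every $c\in\C^m$ with $c_1+\dots+c_m\ne0$.
\end{theorem}

Unlike \eqref{eq:twice}, this criterion involves auxiliary functions. The next result shows that, already for three summands, it cannot be replaced by a local condition on the given potentials. In particular, it is not enough that their maximum be attained twice.

\begin{proposition}\label{prop:nonlocal}
There are $\mu_1,\mu_2,\mu_3,\rho\in\PP(\C)$ with $\rho\notin\HH(\mu_1,\mu_2,\mu_3)$, and two open sets covering $\C$, with the following property. On each of the two sets, the potentials of $\mu_1,\mu_2,\mu_3,\rho$ coincide with those of some measures $\mu_1',\mu_2',\mu_3',\rho'\in\PP(\C)$ for which $\rho'\in\HH(\mu_1',\mu_2',\mu_3')$.
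\end{proposition}

Our construction also prescribes the distribution of all values of a sequence of rational functions.

\begin{corollary}\label{cor:rational}
Let $a_1,a_2,\dots$ be a finite or infinite sequence of distinct points of $\C\cup\{\infty\}$. Let $u,u_1,u_2,\dots$ be subharmonic functions on $\C$, none identically $-\infty$, with $u_j\le u\le\log^+|z|+C$ for some constant $C$. Assume the sets $\{u_j<u\}$ are pairwise disjoint. Then there are rational functions $f_n$ of degree $n$ such that, for every $a\in\C\cup\{\infty\}$,
\[ \frac1n\sum_{z\in\C:\,f_n(z)=a}\delta_z\longrightarrow
\begin{cases}\frac1{2\pi}\Delta u_j,&\text{if }a=a_j,\\[2pt] \frac1{2\pi}\Delta u,&\text{if }a\notin\{a_1,a_2,\dots\},\end{cases} \]
vaguely on $\C$. Points are counted with multiplicity.
\end{corollary}

\subsection{Comparison to Horn's problem and value distribution theory}

In \cite{OR}, the maximum of potentials is compared with the free additive convolution, which gives the typical spectrum of a sum of two large Hermitian matrices. Horn's problem asks instead for all possible spectra. It was solved by Klyachko \cite{Kl} and Knutson and Tao \cite{KT}; see \cite{JM} for its large dimension limit. In this analogy, \eqref{eq:twice} takes the place of Horn's inequalities, and ultrametric families take the place of the hives of \cite{KT}. Condition \eqref{eq:twice} is also the tropical form of a three-term linear equation, so Theorem \ref{thm:two} can be read as a lifting theorem in the spirit of tropical geometry \cite{MS}.

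Apart from \cite{OR,KMO}, the closest earlier work is in value distribution theory. The passage from linear relations between holomorphic functions to conditions such as \eqref{eq:twice} underlies the proof of Nevanlinna's second main theorem by Eremenko and Sodin \cite{ES}, and the necessity parts of our theorems follow their method. The Wronskian of $p_n$ and $q_n$ suggests a further restriction, namely that $U_\mu+U_\nu+U_\rho-\max\{U_\mu,U_\nu\}$ be subharmonic. Their work shows that this is already a consequence of \eqref{eq:twice}. Sodin \cite{Sodin} proved that, for rational functions of rapidly increasing degree, the preimages of all values outside a small exceptional set are equidistributed; see \cite{RS} for higher dimensions. These results restrict the behavior of a given sequence. Ours go in the opposite direction, and we know of no earlier proof that \eqref{eq:twice} is sufficient.

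\subsection{Notation}

Let $B(z,r)$ be the open disk with center $z$ and radius $r$, let $B(r):=B(0,r)$, and let $\lambda$ be area measure. For $c,x\in\C^m$, we write $c\cdot x:=\sum_kc_kx_k$, without conjugation, and $|c|$ for the Euclidean norm. We set
\[ \psi(z):=\tfrac12\log(1+|z|^2). \]
This function is $1$-Lipschitz, has positive Laplacian, and satisfies $\psi(1/z)=\psi(z)-\log|z|$.

For subharmonic functions on a domain, $u_n\to u$ means convergence in $L^1_{\mathrm{loc}}$ if $u\not\equiv-\infty$, and locally uniform convergence to $-\infty$ otherwise. A function $f$ on a disk is \emph{semiconvex} if $f+C|z|^2$ is convex for some $C$. Constants denoted by $C$ are independent of $n$ and may change from line to line.

\subsection{Overview of the proofs and outline of the paper}

All our existence results are deduced from the following theorem.

\begin{theorem}\label{thm:main}
Let $(v_c)_{c\in\C^m}$ be an ultrametric family on $\C$, and assume $v_{e_k}\le\psi+C_0$ for $1\le k\le m$ and some $C_0\ge0$.
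\begin{enumerate}[(i)]
\item There are vectors $F_n=(F_{n,1},\dots,F_{n,m})$ of polynomials of degree at most $n$ such that
\[ \frac1n\log|c\cdot F_n|\longrightarrow v_c\qquad\text{for every }c\in\C^m. \]
\item Suppose also that each $v_{e_k}$ is harmonic near $0$, and that $v_c(0)=0$ whenever $c\cdot\one\ne0$. Then the $F_n$ can be chosen so that $F_{n,k}(0)=1$ and $F_{n,k}$ has no zeros in $B(r)$, for all $n$ and $k$ and some fixed $r>0$.
\end{enumerate}
\end{theorem}

Approximating each $v_{e_k}$ separately is not enough, since the polynomials must cancel with exponential accuracy on several sets at once, as in Example \ref{ex:wada}. We encode all the required cancellations in a norm on $\C^m$ depending on $n$ and $z$. Following H\"ormander's scheme \cite{H65}, we then correct a smooth approximate solution by solving a $\dbar$-equation through duality.

We have no curvature inequality for these norms, so H\"ormander's estimate is not available. We prove instead an estimate with a loss of $e^{o(n)}$. If it failed, a limit of counterexamples would be a second ultrametric family, and a natural pairing of the two families would violate the maximum principle. The key step is Lemma \ref{lemma:pairing}: this pairing is subharmonic, although it is defined as an infimum. The argument gives no rate of convergence.

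Section \ref{sec:main} proves Theorem \ref{thm:main}, and Section \ref{sec:results} deduces the results stated above. Two standard tools are recorded in the appendix. We will recognize potentials by means of the next lemma.

\begin{lemma}\label{lemma:potential}
A subharmonic function $u$ on $\C$ equals $U_\rho$ for some $\rho\in\PP_{\log}(\C)$ if and only if
\begin{equation}\label{eq:normal}
\limsup_{z\to\infty}\,(u(z)-\log|z|)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho\in\PP_{\log}(\C)$. Then $U_\rho(z)-\log|z|\le\int\log(1+|w|/|z|)\,d\rho(w)=o(1)$ as $z\to\infty$. The mean of $U_\rho$ over $|z|=R$ is $\int\log\max\{R,|w|\}\,d\rho(w)\ge\log R$. This gives \eqref{eq:normal}.

Conversely, assume \eqref{eq:normal}. Put $\rho:=\frac1{2\pi}\Delta u$, and let $M(R)$ be the mean of $u$ over $|z|=R$. The function $u(1/w)+\log|w|$ extends subharmonically to $w=0$ with value $0$, so $M(R)-\log R\to0$. By Jensen's formula,
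\[ M(R)-\log R=M(1)-\int_1^R\bigl(1-\rho(B(t))\bigr)\frac{dt}t. \]
Hence $\rho(\C)=1$ and $\int\log^+|w|\,d\rho=M(1)<\infty$. Now $u=U_\rho+h$ with $h$ harmonic on $\C$. On large circles, both $u-\log|z|$ and $U_\rho-\log|z|$ are at most $o(1)$ and have mean $o(1)$. The circle means of $|h|$ therefore tend to $0$, and $h=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Preliminary results}

Call a weight $N$ \emph{finite} if $N(c)>-\infty$ for $c\ne0$, and call a family finite if all its weights are finite. The sets $\{N<t\}$, $t\in\mathbb R$, form a chain of linear subspaces, the \emph{flag} of $N$. In particular, $N$ takes finitely many values.

For a basis $b=(b_1,\dots,b_m)$ of $\C^m$, define the dual basis by $b_i^*\cdot b_k=\delta_{ik}$. We say $b$ is \emph{adapted} to a finite weight $N$ if each subspace in the flag of $N$ is spanned by a subset of $b$. In this case
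\begin{equation}\label{eq:adapted}
N(c)=\max\{N(b_i):b_i^*\cdot c\ne0\}\qquad(c\ne0).
\end{equation}
By the Bruhat decomposition, the subspaces of any two flags are spanned by subsets of a single basis. Thus \emph{any two finite weights have a common adapted basis}. This is familiar from the theory of non-Archimedean norms \cite{GI}.

\begin{lemma}\label{lemma:limit}
Let $D$ be a domain, and let $H_n:D\to\C^m$ be holomorphic for $n$ in an infinite set of positive integers. Assume $\frac1n\log|H_n|$ is locally uniformly bounded above. Then there is an ultrametric family $(w_c)$ on $D$ with the following property: for each finite set $A\subset\C^m$, there is a subsequence along which $\frac1n\log|c\cdot H_n|\to w_c$ for all $c\in A$.
\end{lemma}

\begin{proof}
Fix a non-principal ultrafilter on the index set. By Lemma \ref{lemma:compact}, for each $c$ the sequence $|c\cdot H_n|^{1/n}$ is relatively compact in the metrizable space $L^1_{\mathrm{loc}}(D)$. Its limit along the ultrafilter has the form $e^{w_c}$ with $w_c$ subharmonic. Any finitely many of these limits are attained along a common subsequence, which gives the stated convergence. Taking $A=\{c,tc\}$ gives $w_{tc}=w_c$ for $t\ne0$. Taking $A=\{c,d,c+d\}$ and using
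\[ |(c+d)\cdot H_n|\le2\max\{|c\cdot H_n|,|d\cdot H_n|\}, \]
we get $w_{c+d}\le\max\{w_c,w_d\}$ almost everywhere, and hence everywhere.
\end{proof}

Ordinary convolution need not preserve the ultrametric inequality. We use sup-convolution, a device from the theory of viscosity solutions \cite{CIL}.

\begin{lemma}\label{lemma:reg}
Let $(u_c)$ be an ultrametric family on $D$, and let $B$ be a disk with $\overline B\subset D$. For large integers $j$, put $u^j_0:=-\infty$ and
\[ u_c^j(z):=\max_{|h|\le1/j}\Bigl(\max\{u_c(z+h),-j\}-j^4|h|^2\Bigr)\qquad(c\ne0,\ z\in B). \]
For all sufficiently large $j$, this is a finite ultrametric family on $B$. The functions $u_c^j$, $c\ne0$, have a Lipschitz constant independent of $c$, and $u_c^j+j^4|z|^2$ is convex. As $j\to\infty$, $u_c^j$ decreases pointwise to $u_c$.
\end{lemma}

\begin{proof}
Let $K\subset D$ be a closed disk containing $\overline B$ in its interior. Since $u_c\le\max_ku_{e_k}$, the functions $u_c$ are bounded above on $K$ uniformly in $c$. For large $j$ it follows that
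\[ u_c^j(z)=\max_{y\in K}\Bigl(\max\{u_c(y),-j\}-j^4|y-z|^2\Bigr), \]
because points with $|y-z|>1/j$ give values below $-j$. This formula yields the convexity and Lipschitz assertions. The original formula exhibits $u_c^j$ as a continuous supremum of subharmonic functions, so it is subharmonic. Taking maxima preserves the ultrametric inequality. Monotonicity in $j$ is clear, and the limit is $u_c$ by upper semicontinuity.
\end{proof}

The next lemma provides a local solution near the origin for part (ii) of the theorem.

\begin{lemma}\label{lemma:model}
Under the assumptions of Theorem \ref{thm:main}(ii), let $g_k$ be holomorphic near $0$ with $\Re g_k=v_{e_k}$ and $g_k(0)=0$. Put $G_t:=(e^{tg_1},\dots,e^{tg_m})$. There is $r>0$ such that
\begin{equation}\label{eq:model}
|c\cdot G_t(z)|\le\sqrt m\,|c|\,e^{tv_c(z)}\qquad(c\in\C^m,\ z\in B(3r),\ t>0).
\end{equation}
\end{lemma}

\begin{proof}
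We work in a disk about $0$ on which all the $g_k$ are defined. Partition $\{1,\dots,m\}$ into classes $J$, where two indices are in the same class when their functions $g_k$ are identical, and call the common function $g_J$. Let $V_J$ be the span of the $e_k$ with $k\in J$, and let $V_J^-$ be its subspace $\{c\in V_J:v_c(0)<0\}$.

For $c\in V_J$ we have $v_c\le\Re g_J$. If also $c\notin V_J^-$, the maximum principle gives $v_c=\Re g_J$ throughout the disk. Applying upper semicontinuity to a basis of each $V_J^-$, we find $r>0$ such that $v_c<\min_k\Re g_k$ on $B(3r)$ for all $J$ and all $c\in V_J^-$.

Now write $c=\sum_Jc_J$ with $c_J\in V_J$, and suppose $c_I\cdot\one\ne0$ for a class $I$. By assumption, $c_I\notin V_I^-$. For almost every $z\in B(3r)$ the numbers $\Re g_J(z)$ are distinct, and then \eqref{eq:strict} gives
\[ v_c(z)=\max\{\Re g_J(z):c_J\notin V_J^-\}\ge\Re g_I(z). \]
By Lemma \ref{lemma:compact}(c), $v_c\ge\Re g_I$ everywhere in $B(3r)$. Since $c\cdot G_t=\sum_J(c_J\cdot\one)e^{tg_J}$, we obtain \eqref{eq:model}.
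\end{proof}

\subsection{A reduction}

We now introduce the norms and reduce Theorem \ref{thm:main} to an approximation lemma.

\begin{definition}
A finite ultrametric family $(\varphi_c)$ on a disk is \emph{regular} if there are $L,\kappa>0$ such that, for every $c\ne0$, the function $\varphi_c$ is $L$-Lipschitz and $\varphi_c-\kappa|z|^2$ is subharmonic. A family on $\C$ is \emph{admissible} if it is regular on every disk and there is a constant $K$ such that, outside some disk, $\varphi_c=\psi-K$ for all $c\ne0$.
\end{definition}

For an admissible family, one constant $L$ works on all of $\C$. Given a regular or admissible family, define a norm on $\C^m$ and its dual norm by
\[ \|x\|_{n,z}:=\sup_{c\ne0}\frac{|c\cdot x|}{|c|}\,e^{-n\varphi_c(z)},\qquad
\|c\|^*_{n,z}:=\sup_{\|x\|_{n,z}\le1}|c\cdot x|. \]
Directly from the definitions,
\begin{gather}
|c\cdot x|\le|c|e^{n\varphi_c(z)}\|x\|_{n,z},\qquad \|c\|^*_{n,z}\le|c|e^{n\varphi_c(z)},\label{eq:N1}\\
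\|x\|_{n,y}\le e^{nL|y-z|}\|x\|_{n,z},\qquad \|c\|^*_{n,y}\le e^{nL|y-z|}\|c\|^*_{n,z}.\label{eq:N2}
\end{gather}
If $b$ is adapted to $\varphi(z)$, then \eqref{eq:adapted} gives
\begin{equation}\label{eq:N3}
\|b_i^*\|_{n,z}\le|b_i^*|\,e^{-n\varphi_{b_i}(z)}.
\end{equation}

\begin{lemma}\label{lemma:correct}
Let $(\varphi_c)$ be admissible. Fix $R,\theta>0$, a finite set $Z\subset\C$, and an open set $W\supset Z$. For all sufficiently large $n$ the following holds. If $f:\C\to\C^m$ is smooth, supported in $B(R)$ and holomorphic on $W$, then there is a vector $F$ of polynomials of degree at most $n$ such that $F=f$ on $Z$ and
\[ \sup_{|z|\le R}\|F(z)-f(z)\|_{n,z}\le e^{\theta n}\sup_{z\in\C}\|\dbar f(z)\|_{n,z}. \]
\end{lemma}

This lemma is proved in Section \ref{sec:correct}. We first use it to prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat both parts together. In case (ii), take $r$ and $G_t$ from Lemma \ref{lemma:model}. In case (i), take $r=1$ and $G_t=0$. In both cases \eqref{eq:model} holds, and $v_c\le\psi+C_0$ for all $c$.

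Fix a small $\eta\in(0,1/4)$ with $1/\eta>3r$, and put
\[ \beta:=\eta\bigl(1+\psi(2r)\bigr),\qquad \gamma:=\tfrac13\eta\bigl(\psi(2r)-\psi(r)\bigr). \]
In Steps 1--3, constants $C$ and lower bounds on $n$ may depend on $\eta$, but not on $c$ or $z$.

\smallskip
\emph{Step 1: an admissible family.}
Choose $R_0>1/\eta$ with $\eta\psi(R_0)>1/\eta+C_0+1$. Apply Lemma \ref{lemma:reg} on $B(2R_0)$ with a large $j\ge1/\eta$, and for $c\ne0$ set
\[ \varphi_c:=\max\bigl\{(1-2\eta)v_c^j,\ (1-\eta)\psi-1/\eta\bigr\}+\eta\psi. \]
Since $v_c^j\le\psi+C_0+1$, we have $\varphi_c=\psi-1/\eta$ for $R_0\le|z|<2R_0$. We extend $\varphi_c$ to $\C$ by this formula. Each $\varphi_c-\eta\psi$ is subharmonic, so the family is admissible. It satisfies
\begin{equation}\label{eq:phi}
(1-2\eta)v_c+\eta\psi\le\varphi_c\le\psi+C_0+1.
\end{equation}
Because $j\ge1/\eta$, we also have $\varphi_c\to v_c$ pointwise as $\eta\to0$.

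In case (ii), Dini's theorem lets us take $j$ so large that $v^j_{e_k}\le\Re g_k+\gamma$ on $\overline{B(r)}$. For small $\eta$, the second term in the maximum is less than $(1-2\eta)\Re g_k$ on this disk. Hence
\begin{equation}\label{eq:phiorigin}
\varphi_{e_k}\le(1-2\eta)\Re g_k+\gamma+\eta\psi(r)\quad\text{on }B(r).
\end{equation}

\smallskip
\emph{Step 2: construction and upper bounds.}
Let $L$ be the Lipschitz constant of the family, and put $\delta:=\eta/(1+L)$. Choose a finite set $\mathcal N\subset\overline{B(1/\eta)}$ such that the disks $B(a,\delta)$, $a\in\mathcal N$, cover $\overline{B(1/\eta)}$. For each $a\in\mathcal N$, choose a basis $b_{a,1},\dots,b_{a,m}$ of unit vectors adapted to $\varphi(a)$, and points $z_{a,1},\dots,z_{a,m}\in B(a,\delta)$. We take all the $z_{a,i}$ distinct, nonzero, and off the circle $|z|=2r$. Let $Z$ consist of these points and $0$.

Choose smooth cutoff functions, with values in $[0,1]$ and independent of $n$, as follows. The function $\chi_{a,i}$ is supported in $B(a,\delta)$, equals $1$ near $z_{a,i}$, and vanishes near the other points of $Z$. The function $\chi$ is supported in $B(3r)$, equals $1$ near $\overline{B(2r)}$, and vanishes near the points of $Z$ outside $\overline{B(2r)}$. Define
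\[ E_n:=\chi\,G_{(1-2\eta)n},\qquad x_{a,i}:=e^{n\varphi_{b_{a,i}}(a)}\,b_{a,i}^*, \]
and
\[ f_n:=E_n+e^{-\beta n}\sum_{a\in\mathcal N}\tau_a\sum_{i=1}^m\chi_{a,i}\,x_{a,i}. \]
The numbers $\tau_a$ have modulus one and will be chosen in Step 3. The present estimates are uniform in this choice.

By \eqref{eq:model} and \eqref{eq:phi}, we have $\|G_{(1-2\eta)n}(z)\|_{n,z}\le\sqrt m\,e^{-n\eta\psi(z)}$ on $B(3r)$. By \eqref{eq:N2} and \eqref{eq:N3}, we have $\|x_{a,i}\|_{n,z}\le Ce^{\eta n}$ on $B(a,\delta)$. Since $\dbar\chi=0$ on $B(2r)$, it follows that for all $z$,
\begin{equation}\label{eq:En}
\begin{gathered}
\|E_n(z)\|_{n,z}\le\sqrt m,\\
\|f_n(z)-E_n(z)\|_{n,z}+\|\dbar f_n(z)\|_{n,z}\le Ce^{-n\eta\psi(2r)}.
\end{gathered}
\end{equation}
The function $f_n$ is holomorphic on a fixed neighborhood of $Z$. Apply Lemma \ref{lemma:correct} with $R=1/\eta+1$ and $\theta=\gamma$. For large $n$ we obtain a polynomial vector $F_n$ of degree at most $n$, with $F_n=f_n$ on $Z$ and
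\begin{equation}\label{eq:close}
\|F_n(z)-E_n(z)\|_{n,z}\le Ce^{n(\gamma-\eta\psi(2r))}\qquad(|z|\le1/\eta).
\end{equation}
The right side tends to zero. By \eqref{eq:N1} and \eqref{eq:En}, for large $n$,
\begin{equation}\label{eq:upper}
|c\cdot F_n(z)|\le|c|\,e^{n(\varphi_c(z)+\eta)}\qquad(c\ne0,\ |z|\le1/\eta).
\end{equation}

In case (ii) we have $F_n(0)=f_n(0)=\one$. Moreover, \eqref{eq:N1}, \eqref{eq:phiorigin}, \eqref{eq:close} and the definition of $\gamma$ give
\[ \bigl|F_{n,k}-e^{(1-2\eta)ng_k}\bigr|\le Ce^{-\gamma n}\bigl|e^{(1-2\eta)ng_k}\bigr|\quad\text{on }B(r). \]
So $F_{n,k}$ has no zeros in $B(r)$ when $n$ is large.

\smallskip
\emph{Step 3: lower bounds for all $c$ at once.}
Fix $a\in\mathcal N$ and omit it from the subscripts. For $c\in\C^m$ put $y_k:=c\cdot x_k$, so that $c=\sum_ky_ke^{-n\varphi_{b_k}(a)}b_k$. Since $F_n=f_n$ on $Z$,
\[ c\cdot F_n(z_i)=\sum_{k=1}^mM_{ik}y_k+\tau e^{-\beta n}y_i,\qquad M_{ik}:=e^{-n\varphi_{b_k}(a)}\,b_k\cdot E_n(z_i). \]
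The matrix $M$ depends neither on $c$ nor on the numbers $\tau_a$. By \eqref{eq:N1} and \eqref{eq:En}, $|M_{ik}|\le\sqrt m\,e^{\eta n}$. The polynomial $\tau\mapsto\det(M+\tau e^{-\beta n}I)$ has leading coefficient $e^{-m\beta n}$. By Cauchy's estimate, its modulus is at least $e^{-m\beta n}$ at some point of the unit circle, and we take this point as $\tau_a$. Cramer's rule now gives
\begin{equation}\label{eq:cramer}
\max_i|c\cdot F_n(z_i)|\ge C^{-1}e^{-m(\beta+\eta)n}\max_k\,|b_k^*\cdot c|\,e^{n\varphi_{b_k}(a)}
\end{equation}
for every $c\in\C^m$.

Let $|z|\le1/\eta$ and $v_c(z)>-\infty$. The subspace $V:=\{d:v_d(z)<v_c(z)\}$ does not contain $c$. Let $\eps(c,z)>0$ be the Euclidean distance from $c$ to $V$; it does not depend on $n$ or $\eta$. Choose $a\in\mathcal N$ with $|z-a|<\delta$. Since the $b_k$ are unit vectors,
\[ \sum_{k:\,b_k\notin V}|b_k^*\cdot c|\ge\eps(c,z). \]
Thus some $k$ satisfies $v_{b_k}(z)\ge v_c(z)$ and $|b_k^*\cdot c|\ge\eps(c,z)/m$. For this $k$, \eqref{eq:phi} gives
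\[ \varphi_{b_k}(a)\ge\varphi_{b_k}(z)-\eta\ge(1-2\eta)v_c(z)-\eta. \]
Inserting this in \eqref{eq:cramer}, we obtain for large $n$
\begin{equation}\label{eq:lower}
\max_{|y-z|\le2\eta}|c\cdot F_n(y)|\ge\eps(c,z)\,e^{n((1-2\eta)v_c(z)-C_1\eta)},
\end{equation}
where $C_1:=m(2+\psi(2r))+2$ is independent of $\eta$.

\smallskip
\emph{Step 4: passage to the limit.}
The conclusions of Steps 2 and 3 hold for $n\ge n_0(\eta)$. Choose $\eta_n\to0$ so slowly that $n\ge n_0(\eta_n)$ for all large $n$, and let $F_n$ be the vector constructed with $\eta=\eta_n$. For the finitely many remaining $n$, put $F_n=\one$. Since $r$ does not depend on $\eta$, the additional assertions of (ii) hold.

Fix $c\ne0$. By \eqref{eq:phi} and \eqref{eq:upper}, the functions $\frac1n\log|c\cdot F_n|$ are locally uniformly bounded above, and their pointwise upper limit is at most $v_c$. So every subsequential limit $w$ satisfies $w\le v_c$ almost everywhere, and hence everywhere. By \eqref{eq:lower} and Lemma \ref{lemma:compact}(b), $w(z)\ge v_c(z)$ whenever $v_c(z)>-\infty$. Therefore $w=v_c$, and Lemma \ref{lemma:compact}(a) shows that the whole sequence converges to $v_c$.
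\end{proof}

\subsection{Proof of Lemma \ref{lemma:correct}}\label{sec:correct}

We use the following maximum principle for functions which are holomorphic up to an exponentially small error.

\begin{lemma}\label{lemma:max}
Let $(\varphi_c)$ be regular on a disk $D$, and let $\theta>0$. There do not exist smooth maps $s_n:D\to\C^m$ and points $z_n\to z_*\in D$, indexed by an infinite set of positive integers, such that for all $z\in D$,
\[ \|s_n(z)\|^*_{n,z}\le1=\|s_n(z_n)\|^*_{n,z_n},\qquad \|\dbar s_n(z)\|^*_{n,z}\le e^{-\theta n}. \]
\end{lemma}

Its proof is given in Section \ref{sec:max}.

\begin{proof}[Proof of Lemma \ref{lemma:correct}]
We first claim that, for every $\theta>0$ and all sufficiently large $n$,
\begin{equation}\label{eq:carleman}
\sup_{z}\|s(z)\|^*_{n,z}\le e^{\theta n}\sup_z\,(1+|z|^2)\|\dbar s(z)\|^*_{n,z}
\end{equation}
for all $s\in C_c^\infty(\C;\C^m)$. Otherwise there are counterexamples $s_n$ for infinitely many $n$. Normalize them so that the left side equals $1$, and let it be attained at $z_n$. By Lemma \ref{lemma:max}, the points $z_n$ have no finite accumulation point, so $z_n\to\infty$.

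For large $|z|$, admissibility gives $\|c\|^*_{n,z}=|c|e^{n(\psi(z)-K)}$. Put $\tilde s_n(w):=w^{-n}s_n(1/w)$, which vanishes near $0$ and so is smooth there. For $w\ne0$ in a fixed small disk about $0$, and $z=1/w$, we have
\[ |\tilde s_n(w)|e^{n(\psi(w)-K)}=\|s_n(z)\|^*_{n,z},\qquad
|\dbar\tilde s_n(w)|e^{n(\psi(w)-K)}=|z|^2\|\dbar s_n(z)\|^*_{n,z}. \]
Since $1/z_n\to0$, this contradicts Lemma \ref{lemma:max} for the regular family which equals $\psi-K$ for every $c\ne0$. The claim is proved.

Now let $f$ be as in the lemma, and put
\[ \alpha:=\sup_z\|\dbar f(z)\|_{n,z},\qquad Q(z):=\prod_{a\in Z}(z-a),\qquad l:=n-\#Z. \]
On $B(R+2)$, the norms with indices $n$ and $l$ differ by at most a constant factor. The function $\omega:=\dbar f/Q$, taken to be zero on $W$, is smooth and supported in $B(R)$, and $\|\omega(z)\|_{l,z}\le C\alpha$.

Give $C_c^\infty(\C;\C^m)$ the norm $\xi\mapsto\sup_z(1+|z|^2)\|\xi(z)\|^*_{l,z}$. On the subspace of functions of the form $\dbar s$ with $s\in C_c^\infty(\C;\C^m)$, consider the functional
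\[ \dbar s\longmapsto-\int_\C s\cdot\omega\,d\lambda. \]
By \eqref{eq:carleman}, applied with $l$ and $\theta/2$, it is well defined and has norm at most $Ce^{\theta n/2}\alpha$. Extend it to the whole space by the Hahn--Banach theorem. The extension is a distribution $h$ with $\dbar h=\omega$, so $h$ is smooth by ellipticity. The norms depend continuously on $z$, so a partition of unity shows that the norm of this functional is the integral below:
\begin{equation}\label{eq:L1}
\int_\C\frac{\|h(z)\|_{l,z}}{1+|z|^2}\,d\lambda(z)\le Ce^{\theta n/2}\alpha.
\end{equation}

The function $F:=f-Qh$ is entire and equals $f$ on $Z$. Near infinity, $h$ is holomorphic and $|h(z)||z|^{-l-2}$ is integrable by \eqref{eq:L1}. The mean value inequality on $B(z,|z|/2)$ gives $h(z)=O(|z|^l)$ as $z\to\infty$. Hence $F$ is a polynomial vector of degree at most $n$.

Finally, let $|z|\le R$. Apply the Cauchy--Pompeiu formula to $h$ times a cutoff which is supported in $B(z,1/n)$, equals $1$ on $B(z,1/(2n))$, and has gradient at most $Cn$. Using \eqref{eq:N2} and \eqref{eq:L1}, we get
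\[ \|h(z)\|_{l,z}\le Cn^2\int_{B(z,1/n)}\|h(y)\|_{l,y}\,d\lambda(y)+C\sup_y\|\omega(y)\|_{l,y}\le Cn^2e^{\theta n/2}\alpha. \]
Since $F-f=-Qh$, the required bound follows for large $n$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:max}}\label{sec:max}

For two ultrametric families $(\varphi_c)$ and $(w_c)$ on a disk, define their \emph{pairing} by
\begin{equation}\label{eq:pairing}
T(z):=\inf_bT_b(z),\qquad T_b(z):=\max_{1\le i\le m}\bigl(\varphi_{b_i}(z)+w_{b_i^*}(z)\bigr),
\end{equation}
where $b$ ranges over all bases of $\C^m$. Each $T_b$ is subharmonic, but an infimum of subharmonic functions usually is not.

\begin{lemma}\label{lemma:pairing}
If $\varphi(z)$ is finite, then $T(z)=T_b(z)$ for every basis $b$ adapted to $\varphi(z)$. The function $T$ is subharmonic.
\end{lemma}

\begin{proof}
Let $b$ be adapted to $\varphi(z)$, let $a$ be any basis, and fix $i$. Since $b_i^*=\sum_k(b_i^*\cdot a_k)a_k^*$, there is $k$ with $b_i^*\cdot a_k\ne0$ and $w_{b_i^*}(z)\le w_{a_k^*}(z)$. For this $k$, \eqref{eq:adapted} gives $\varphi_{b_i}(z)\le\varphi_{a_k}(z)$. Thus $T_b(z)\le T_a(z)$, which proves the first assertion.

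For the second, work on a smaller disk and regularize both families by Lemma \ref{lemma:reg}. For each $b$, the resulting functions $T_b^j$ decrease to $T_b$. Interchanging two infima shows that the pairings $T^j$ decrease to $T$. It therefore suffices to treat the regularized families for one large $j$, and we drop the superscript. Now both families are finite, the functions $T_b$ have a common Lipschitz constant, and $T_b+2j^4|z|^2$ is convex for every $b$. In particular, $T$ is finite and Lipschitz.

\emph{The function $T$ is semiconvex.} Given two points $z\pm h$, choose a basis $b$ adapted to both $\varphi(z+h)$ and $\varphi(z-h)$. By the first assertion,
\begin{align*}
T(z)\le T_b(z)&\le\tfrac12\bigl(T_b(z+h)+T_b(z-h)\bigr)+2j^4|h|^2\\
&=\tfrac12\bigl(T(z+h)+T(z-h)\bigr)+2j^4|h|^2.
\end{align*}
So the continuous function $T+2j^4|z|^2$ is midpoint convex, and hence convex.

\emph{Countably many bases suffice.} Each subspace in the flag of $\varphi(z)$ has the form $\{c:\varphi_c(z)<t\}$, where $t$ is rational and is not one of the finitely many values of $\varphi(z)$. The $\varphi_c$ have a common Lipschitz constant, so this subspace does not change when $z$ is replaced by a sufficiently close point with rational coordinates. Therefore only countably many flags occur. Choose an adapted basis for each of them.

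At every point, the semiconvex function $T$ now agrees with one of countably many semiconvex subharmonic functions $T_b$. By Lemma \ref{lemma:alex}, $T$ is subharmonic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:max}]
Suppose that $s_n$ and $z_n$ exist. Choose $B=B(z_*,\delta)$ with $\overline B\subset D$ and $2L\delta<\theta$, and set
\[ H_n(z):=s_n(z)-\frac1\pi\int_B\frac{\dbar s_n(y)}{z-y}\,d\lambda(y)\qquad(z\in B). \]
Then $H_n$ is holomorphic. By \eqref{eq:N2},
\[ \|H_n(z)-s_n(z)\|^*_{n,z}\le2\delta e^{(2L\delta-\theta)n}\longrightarrow0. \]
For large $n$ we therefore have
\begin{equation}\label{eq:Hn}
\|H_n(z)\|^*_{n,z}\le2\quad(z\in B),\qquad \|H_n(z_n)\|^*_{n,z_n}\ge\tfrac12.
\end{equation}
The functions $\varphi_c$, $c\ne0$, are uniformly bounded on $B$, so $|H_n|\le e^{Cn}$ there. Let $(w_c)$ be the family given by Lemma \ref{lemma:limit}, and let $T$ be the pairing \eqref{eq:pairing} on $B$.

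We first show that $T\le0$. Fix $z\in B$ and a basis $b$ adapted to $\varphi(z)$. By \eqref{eq:Hn}, \eqref{eq:N2} and \eqref{eq:N3},
\[ |b_i^*\cdot H_n(y)|\le2\|b_i^*\|_{n,y}\le2|b_i^*|\,e^{n(L|y-z|-\varphi_{b_i}(z))}\qquad(y\in B). \]
Hence $w_{b_i^*}(y)\le L|y-z|-\varphi_{b_i}(z)$ for almost every $y$, and so for every $y$. Taking $y=z$ gives $T(z)\le0$.

Next we show that $T(z_*)\ge0$. Let $b$ be adapted to $\varphi(z_*)$. Expand $H_n(z_n)$ in this basis. By \eqref{eq:N1} and \eqref{eq:Hn},
\[ \tfrac12\le\sum_{i=1}^m|b_i^*\cdot H_n(z_n)|\,|b_i|\,e^{n\varphi_{b_i}(z_n)}. \]
Pass to a subsequence along which $\frac1n\log|b_i^*\cdot H_n|\to w_{b_i^*}$ for every $i$, and along which the largest term in this sum always has the same index $i$. Lemma \ref{lemma:compact}(b) gives $w_{b_i^*}(z_*)+\varphi_{b_i}(z_*)\ge0$. By Lemma \ref{lemma:pairing}, $T(z_*)=T_b(z_*)\ge0$.

By regularity, the functions $\varphi_c-\kappa|z-z_*|^2$ also form an ultrametric family. Its pairing with $(w_c)$ is $T-\kappa|z-z_*|^2$, which is subharmonic by Lemma \ref{lemma:pairing}. This function is zero at $z_*$ and negative at every other point of $B$, contradicting the mean value inequality.
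\end{proof}

\section{Proof of main results}\label{sec:results}

\subsection{Proof of Theorem \ref{thm:many}}

Suppose first that $\rho\in\HH(\mu_1,\dots,\mu_m)$. Let $p_n=(p_{n,1},\dots,p_{n,m})$ be as in Definition \ref{def:H}, with all roots in $B(M)$. Then $|p_{n,k}(z)|\le(|z|+M)^n$. Lemma \ref{lemma:limit} gives an ultrametric family $(u_c)$ on $\C$ with $u_c\le\log(|z|+M)$.

If $c\cdot\one\ne0$, the polynomial $c\cdot p_n$ has degree $n$ and leading coefficient $c\cdot\one$. By Jensen's formula, the mean of $\frac1n\log|c\cdot p_n(z)|-\log|z|$ over any annulus centered at $0$ is at least $\frac1n\log|c\cdot\one|$. The corresponding means of $u_c-\log|z|$ are therefore nonnegative, and $u_c$ satisfies \eqref{eq:normal}. By Lemma \ref{lemma:potential}, the family is monic. Take Laplacians along the subsequence given by Lemma \ref{lemma:limit} for $A=\{e_1,\dots,e_m,\one\}$. This yields $\rho_{e_k}=\mu_k$ and $\rho_\one=\rho$.

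Conversely, let $(u_c)$ be a monic ultrametric family with $\rho_{e_k}=\mu_k$ and $\rho_\one=\rho$. For $w\ne0$ put
\[ v_c(w):=u_c(1/w)+\log|w|. \]
Since $\mu_k$ has compact support, the function $v_{e_k}(w)=\int\log|1-w\zeta|\,d\mu_k(\zeta)$ is harmonic near $0$ and is at most $\psi+C_0$ for some $C_0\ge0$. As $v_c\le\max_kv_{e_k}$, each $v_c$ extends subharmonically to $0$, with $v_c(0)=\limsup_{w\to0}v_c(w)$. The extended functions form an ultrametric family on $\C$. By Lemma \ref{lemma:potential}, $v_c(0)=0$ whenever $c\cdot\one\ne0$.

Take $F_n$ from Theorem \ref{thm:main}(ii), and define
\[ p_{n,k}(z):=z^nF_{n,k}(1/z). \]
These polynomials are monic of degree $n$, and their roots lie in $\overline{B(1/r)}$. For every $c$, we have $\frac1n\log|c\cdot p_n|\to u_c$ on $\C\setminus\{0\}$. These functions are locally uniformly bounded above on $\C$, so by Lemma \ref{lemma:compact} the convergence holds on $\C$. If $c\cdot\one\ne0$, taking Laplacians gives $\ZZ(c\cdot p_n)\to\rho_c$ vaguely. All these measures are probability measures, so the convergence is weak. The choices $c=e_k$ and $c=\one$ show that $\rho\in\HH(\mu_1,\dots,\mu_m)$. \qed

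\subsection{Proof of Theorem \ref{thm:two} and Corollary \ref{cor:rational}}

Both proofs use the following observation. Suppose a subharmonic function $u_\ell$ is assigned to each line $\ell\subset\C^2$ through the origin, and that for some function $u$,
\begin{equation}\label{eq:lines}
\max\{u_\ell,u_{\ell'}\}=u\qquad\text{whenever }\ell\ne\ell'.
\end{equation}
Put $u_c:=u_\ell$ for $c\in\ell\setminus\{0\}$, and $u_0:=-\infty$. This is an ultrametric family. Indeed, if $c$ and $d$ are linearly independent, then $u_{c+d}\le u=\max\{u_c,u_d\}$, and the dependent case is immediate.

\begin{proof}[Proof of Theorem \ref{thm:two}]
If $\rho\in\HH(\mu,\nu)$, Theorem \ref{thm:many} gives $\rho\in\PP_{\log}(\C)$ and an ultrametric family with $u_{e_1}=U_\mu$, $u_{e_2}=U_\nu$ and $u_\one=U_\rho$. Each of $e_1,e_2,\one$ is a sum or difference of the other two. So each potential is at most the maximum of the other two, which is \eqref{eq:twice}.

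Conversely, assume $\rho\in\PP_{\log}(\C)$ satisfies \eqref{eq:twice}, and put $u:=\max\{U_\mu,U_\nu\}$. Assign $U_\mu$, $U_\nu$ and $U_\rho$ to the lines through $e_1$, $e_2$ and $\one$, and assign $u$ to every other line. Then \eqref{eq:lines} holds. The resulting family is monic because $u$ satisfies \eqref{eq:normal}. Theorem \ref{thm:many} gives $\rho\in\HH(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rational}]
Associate with $a\in\C$ the line through $(1,-a)$, and with $\infty$ the line through $(0,1)$. Assign $u_j$ to the line associated with $a_j$, and $u$ to every other line. The disjointness assumption gives \eqref{eq:lines}, so Theorem \ref{thm:main}(i) provides polynomials $F_{n,1}$ and $F_{n,2}$.

Change their coefficients by at most $e^{-n^2}$ to obtain coprime polynomials $p_n$ and $q_n$ of degree exactly $n$. For $c\ne0$, the limit of $\frac1n\log|c\cdot F_n|$ is finite almost everywhere. The change therefore preserves local convergence in measure, and hence, by Lemma \ref{lemma:compact}(a), convergence in $L^1_{\mathrm{loc}}$. Put $f_n:=p_n/q_n$. Its $a$-points in $\C$ are the zeros of $p_n-aq_n$, or of $q_n$ if $a=\infty$. The conclusion follows on taking Laplacians.
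\end{proof}

\subsection{Proof of Proposition \ref{prop:nonlocal}}

Write $t=\log|z|$, and consider the affine functions
\[ \ell_0=7,\qquad \ell_1=t+6,\qquad \ell_2=2t+6,\qquad \ell_3=3t+7,\qquad \ell_4=4t. \]
For $S\subset\{0,1,2,3\}$, the function $\frac14\max_{i\in S\cup\{4\}}\ell_i$ is subharmonic and equals $\log|z|$ for large $|z|$. It is thus the potential of a measure $\nu_S\in\PP(\C)$. We write $\nu_{23}$ for $\nu_{\{2,3\}}$, and so on, and take
\[ (\mu_1,\mu_2,\mu_3;\rho):=(\nu_{23},\nu_3,\nu_{01};\nu_0). \]

Suppose $\rho\in\HH(\mu_1,\mu_2,\mu_3)$, and let $(u_c)$ be a family as in Theorem \ref{thm:many}. For $t<-1$ we have $u_{e_1}=\ell_2/4>u_{e_2}$, so $u_{e_1+e_2}=\ell_2/4$ by \eqref{eq:strict}. For $1<t<2$ we have $u_{e_3}=\ell_1/4>u_\one$. Since $e_1+e_2=\one-e_3$, this gives $u_{e_1+e_2}=\ell_1/4$. The circle mean of $u_{e_1+e_2}$ is a convex function of $t$, yet its slope falls from $1/2$ to $1/4$. This contradiction shows that $\rho\notin\HH(\mu_1,\mu_2,\mu_3)$.

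For the second assertion, let $k=\lfloor n/4\rfloor$ and $M_i(z):=z^{n-4k}(e^{\ell_i(0)}z^i)^k$, where $\ell_i(0)$ is the constant term of $\ell_i$. Note that $M_4=z^n$. Consider a linear combination of the $M_i$, $i\in S\cup\{4\}$, with fixed nonzero coefficients. Away from the origin and finitely many circles, one of its terms dominates exponentially, and this term is $M_4$ for large $|z|$. So its roots stay bounded, and their distribution converges to $\nu_S$. The identity
\[ (M_4+M_3+M_2)+(M_4-M_3)+(M_4+M_0)=3M_4+M_2+M_0 \]
shows that $\nu_{02}\in\HH(\nu_{23},\nu_3,\nu_0)$. The potentials of this quadruple agree with the given ones for $t<1/2$, where $\ell_1,\ell_2\le\ell_0$. The identity
\[ (M_4+M_3)+(M_4-M_3-M_1)+(M_4+M_1+M_0)=3M_4+M_0 \]
shows that $\nu_0\in\HH(\nu_3,\nu_{13},\nu_{01})$. These potentials agree with the given ones for $t>-1/2$, where $\ell_1,\ell_2\le\ell_3$. The sets $\{|z|<e^{1/2}\}$ and $\{|z|>e^{-1/2}\}$ cover $\C$. \qed

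\appendix

\section{Analytic tools}

Parts (a) and (b) of the first lemma follow from \cite[Theorem 4.1.9]{H90}. Part (c) holds because a subharmonic function is the pointwise limit of its averages over shrinking disks. Other basic facts about subharmonic functions used above can be found in \cite{Ransford}.

\begin{lemma}\label{lemma:compact}
Let $u_n$ be subharmonic functions on a domain $D$ which are locally uniformly bounded above, and let $u$ be subharmonic on $D$.
\begin{enumerate}[(a)]
\item Some subsequence of $(u_n)$ converges to a subharmonic function, possibly $-\infty$. Consequently, $u_n\to u$ if and only if $e^{u_n}\to e^u$ in $L^1_{\mathrm{loc}}(D)$.
\item If $u_n\to u$ and $z_n\to z\in D$, then $\limsup_nu_n(z_n)\le u(z)$.
\item If $u\le v$ almost everywhere, where $v$ is subharmonic or continuous, then $u\le v$ everywhere.
\end{enumerate}
\end{lemma}

The second lemma is a consequence of Alexandrov's theorem. The use of that theorem together with sup-convolution is standard for viscosity solutions; see \cite{CIL}.

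\begin{lemma}\label{lemma:alex}
Let $T,T_1,T_2,\dots$ be real-valued semiconvex functions on a disk. Assume each $T_i$ is subharmonic, and that at every point $T$ equals some $T_i$. Then $T$ is subharmonic.
\end{lemma}

\begin{proof}
The distributional Hessian of a semiconvex function is a matrix of Radon measures whose singular part is positive semidefinite. By Alexandrov's theorem, the function has a second order Taylor expansion at almost every point, and the Hessian in this expansion is the density of the absolutely continuous part. See \cite[Sections 6.3 and 6.4]{EG} for both statements.

At a density point of $\{T=T_i\}$ where both functions have such expansions, the two expansions coincide. So the density of the absolutely continuous part of $\Delta T$ is nonnegative almost everywhere on $\{T=T_i\}$. These countably many sets cover the disk, and the singular part of $\Delta T$ is nonnegative. Hence $\Delta T\ge0$. Since $T$ is continuous, it is subharmonic.
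\end{proof}

\end{document}
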